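# The Optimal Bound of Sparse Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must the distance to an unknown $K$-sparse signal grow when a vector is made $k$-sparse? For hard thresholding, Shen and Li found the tight factor for the squared distance. It behaves like $1+\sqrt{K/k}$ and reaches $2.618$ at $k=K$. We determine the smallest factor over *all* operators, exactly, for every $K\le k<d$, where $d$ is the dimension. In high dimension the optimum is $1+K/k+O((K/k)^3)$ for deterministic operators and $1+K/(4k)+O((K/k)^2)$ for randomized ones. The randomized optimum is always below $2$, and it is attained by a rule that keeps $k$ entries unchanged. We develop the result in two directions:

**Compressed Sensing.** A near-optimal deterministic rule can replace the projection step of iterative hard thresholding, which weakens the restricted isometry condition of the standard analysis when $k>K$. Both optimal factors remain exact for low-rank matrices.

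**Unknown Sparsity.** One randomized rule, which does not depend on $K$, improves on hard thresholding for every $K\le k$. On the other hand, any operator with a bounded factor at $K=k$ must lose order $\sqrt{K/k}$ at smaller $K$.

## 1 Introduction

Many methods in signal processing and statistics compute a dense estimate and then make it sparse. Iterative hard thresholding (IHT) [BD09], CoSaMP [NT09] and their extensions to general losses [JTK14] do so with the operator $\mathcal H_k$, which retains the $k$ entries of largest magnitude. Because the sparse vectors form a non-convex set, this step can move the estimate away from the signal.

Shen and Li [SL18, Theorem 1] quantified the loss. For $b\in\mathbb R^d$, a $K$-sparse $x$ and $k\ge K$, they proved

$$
\|\mathcal H_k(b)-x\|_2^2\le \nu_{\rm HT}\|b-x\|_2^2,\qquad 
\nu_{\rm HT}=1+\frac{\rho+\sqrt{(4+\rho)\rho}}2, \tag{1.1}
$$

where $\rho=M/(k-K+M)$ and $M=\min\{K,d-k\}$, and they showed that equality can occur. Li et al. [L+16] obtained a weaker factor of the same order, along with a matrix version. Zhao and Luo [ZL20] rederived the case $k=K$ and used it to sharpen the recovery conditions of IHT and CoSaMP. The same expansion is a central obstacle in zeroth-order sparse optimization [dV+22].

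Since (1.1) is tight for $\mathcal H_k$, a smaller factor requires a different operator. The closest earlier work is by Liu and Barber [LB20], who compared all deterministic operators through a quantity called relative concavity and showed that partial shrinkage minimizes it. As explained in Section 2, their result implies the factor $(1+K/k)^2$. The order $1+O(K/k)$ is therefore implicit in their paper, although the optimal factor is not. Other replacements for $\mathcal H_k$ [Zha19, Ash20] consult the sensing matrix, whereas our operators see only $b$.

Random sparsification has been studied with other objectives. The schemes in [W+18, B+24] minimize distortion subject to unbiasedness. Harrow, Lowe and Witteveen [HLW25] optimize the trace distance of a truncated quantum state by viewing truncation as a zero-sum game. Like these works, our randomized rule keeps the largest entries and samples intermediate ones.

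To state our question, call a map $\mathcal T$ on $\mathbb R^d$ a *$k$-sparsifier* if its output, which may be random, is always $k$-sparse. Let $\nu_K(\mathcal T)$ be the least $\nu$ such that

$$
\mathbb E\|\mathcal T(b)-x\|_2^2\le\nu\|b-x\|_2^2\quad\text{for all } b \text{ and all } K\text{-sparse }x. \tag{1.2}
$$

We seek the minimum of $\nu_K(\mathcal T)$, with no restriction on the form or cost of $\mathcal T$.

### 1.1 Summary of Contributions

1. We find the exact minimum for deterministic and for randomized sparsifiers, with explicit optimal operators (Theorem 1). Both minima are strictly smaller than $\nu_{\rm HT}$ for all $K\le k<d$. To our knowledge, neither was known.
2. We solve the deterministic problem in every $\ell_p$ norm with $1\le p<\infty$, in a form that contains (1.1) as a special case (Theorem 5). We solve both problems for low-rank matrices in the Frobenius norm (Theorem 7).
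3. We improve (1.1) simultaneously for all $K$ with one operator, and we prove a limit on such adaptation (Theorem 8).

### 1.2 Notation

Throughout, $1\le K\le k<d$, and $M$ and $\rho$ are as in (1.1). We put

$$
r=\frac Kk,\qquad s=\sqrt{1-r},\qquad \rho_m=\frac m{k-K+m}\quad(m\ge1).
$$

Since $\rho_m$ is nondecreasing, $\rho=\min\{K/k,\ (d-k)/(d-K)\}$. We write $[n]=\{1,\dots,n\}$. For an index set $S$, $\mathbf 1_S$ is its indicator vector and $\mathcal P_S$ is the coordinate projection. The $j$th largest magnitude in $b$ is $|b|_{(j)}$, with ties resolved in favor of smaller indices. The symbol $\epsilon$ abbreviates $\nu-1$ for the factor $\nu$ under discussion.

### 1.3 Roadmap

Section 2 introduces the operators and the optimal bounds. Section 3 treats iterative recovery and matrices, Section 4 treats unknown sparsity, and Section 5 lists open problems. Complete proofs are in the appendices.

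## 2 The Key Bound

When $d\ge k+K$, equality in (1.1) occurs for $b=\mathbf 1_{[k+K]}$ and a signal supported on the $K$ discarded coordinates. This example exploits two features of $\mathcal H_k$. The retained entries keep their full size although they are pure error, and the discarded positions are predictable. Each feature suggests a modification.

**Shrinkage.** Let $\Omega$ index the $k$ largest magnitudes of $b$. For $\theta\in[0,1]$, define

$$
\mathcal S_{k,\theta}(b)_i=\begin{cases}b_i-\theta\,|b|_{(k)}\operatorname{sgn}(b_i),& i\in\Omega,\\ 0,& i\notin\Omega.\end{cases}
$$

Thus $\mathcal S_{k,0}=\mathcal H_k$. Apart from using $|b|_{(k)}$ in place of $|b|_{(k+1)}$, this operator belongs to the family in [LB20, Section 4.3].

To reach the exact optimum, we let the discarded entries determine $\theta$. Given $p\ge1$, $\theta_0=0$ and $\theta_1,\dots,\theta_M\in[0,1]$, define

$$
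\mathcal D(b)=\mathcal S_{k,\theta(b)}(b),\qquad
\theta(b)=\sum_{j=1}^M(\theta_j-\theta_{j-1})\left(\frac{|b|_{(k+j)}}{|b|_{(k)}}\right)^p, \tag{2.1}
$$

with $\mathcal D(b)=b$ if $|b|_{(k)}=0$.

**Randomized hard thresholding.** Fix $\gamma>1$. If $b$ is $k$-sparse, put $\mathcal R_{k,\gamma}(b)=b$. Otherwise set

$$
q_i=\min\Big\{1,\ \max\Big\{0,\ \gamma-\frac{\lambda}{|b_i|}\Big\}\Big\},\qquad\text{with }\lambda>0\text{ chosen so that }\sum_iq_i=k, \tag{2.2}
$$

where $q_i=0$ if $b_i=0$. Such a $\lambda$ exists because the sum decreases continuously from $\|b\|_0>k$ to $0$. Draw a set $T$ of exactly $k$ indices with $\Pr(i\in T)=q_i$, and return $\mathcal R_{k,\gamma}(b)=\mathcal P_T(b)$.

Systematic sampling [Mad49] produces such a set. Partition $[0,k)$ into half-open intervals of lengths $q_i$, draw $U$ uniformly from $[0,1)$, and select the intervals containing $U,U+1,\dots,U+k-1$. Each of the operators above takes $O(d\log d)$ arithmetic operations by sorting.

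**Theorem 1 (Optimal Bound for Sparse Thresholding).**

*(a) The minimum of $\nu_K(\mathcal T)$ over all randomized $k$-sparsifiers is*

$$
\nu_{\rm ran}=1+\max_{n\in\{k+1,\dots,d\}}\frac{K(n-k)}{n(n-K)}.
$$

*It is attained by $\mathcal R_{k,\gamma}$ with $\gamma=\nu_{\rm ran}$.*

*(b) The minimum over all deterministic $k$-sparsifiers is*

$$
\nu_{\rm det}=1+\max_{m\in[M]}\frac{\rho_m+\sqrt{\big(4(K-m)/k+\rho_m\big)\rho_m}}2.
$$

*It is attained by (2.1) with $p=2$ and $\theta_j=\dfrac{\epsilon(k-K+j)}{K-j+\epsilon k}$ for $j\in[M]$, where $\epsilon=\nu_{\rm det}-1$.*

The two maxima have simple dimension-free bounds.

**Corollary 2.** *Let $c=\frac12\big(1+\sqrt{5-4s}\big)$. Then $\nu_{\rm ran}<1+\rho\le\nu_{\rm det}<\nu_{\rm HT}$, and*

$$
\nu_{\rm ran}\le\frac2{1+\sqrt{1-K/k}},\qquad
\nu_{\rm det}\le\nu_K(\mathcal S_{k,s})\le c^2\le1+r+0.62\,r^3 .
$$

*Suppose in addition that $d\ge2k$. Then $\nu_{\rm ran}\ge1+r/4$ and $\nu_{\rm det}\ge1+r$. As $k\to\infty$ with $r$ fixed, $\nu_{\rm ran}\to2/(1+s)$ and $\nu_{\rm det}\to c^2$.*

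The following table compares the factors for $d\ge 2k$.

| $k/K$ | 1 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| Hard thresholding [SL18] | 2.618 | 2.000 | 1.640 | 1.370 | 1.1051 |
| $(1+r)^2$, implied by [LB20] | 4.000 | 2.250 | 1.563 | 1.210 | 1.0201 |
| Deterministic, $c^2$ | 2.618 | 1.530 | 1.254 | 1.100 | 1.0100 |
| Randomized, $2/(1+s)$ | 2.000 | 1.172 | 1.072 | 1.026 | 1.0025 |

**Remark 3 (The case $k=K$).** Here $\nu_{\rm det}=\frac12\big(3+\sqrt{5-4/k}\big)$ and $\nu_{\rm ran}=2-1/(k+1)$. So the squared golden ratio is asymptotically unavoidable for deterministic operators, and randomization lowers it to $2$ without enlarging the support.

*Proof of Theorem 1 (Sketch).* Once the support of $x$ is fixed, the worst values of its entries can be found one coordinate at a time. This eliminates $x$ from (1.2).

In (a), the rule (2.2) makes $(\nu-q_i)|b_i|$ constant over the coordinates whose selection is uncertain. The magnitudes of $b$ then drop out, and it suffices to show $\sum_{q_i>0}\epsilon/(\nu-q_i)\ge K$. The Cauchy–Schwarz inequality reduces this to the definition of $\nu_{\rm ran}$. For the lower bound, we write $\mathbf 1_{[n]}$ as the mean of a random $K$-sparse signal.

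In (b), the flat input $\mathbf 1_{[k+m]}$ forces the $m$th term of the maximum. For a general input, the sorted and normalized squares of the first $M$ discarded entries form a convex combination of flat profiles. Formula (2.1) takes the same combination of the best shrinkage levels for those profiles. The details are in Appendix B. ∎

**Remark 4 (Role of the expectation).** In part (a), the signal must be independent of the draw of $T$. This holds in estimation problems. By conditioning, any estimator of a $K$-sparse parameter can be turned into a $k$-sparse estimator whose mean squared error is at most $2/(1+s)$ times as large, at every parameter value.

Part (b) follows from a statement about general norms. For $1\le p<\infty$ and $\nu>1$, put

$$
a=\max_{t\in\mathbb R}\big(|1+t|^p-\nu|t|^p\big)=\begin{cases}1,&p=1,\\ \big(1-\nu^{-1/(p-1)}\big)^{1-p},&p>1,\end{cases}
$$

$$
G_m(\theta)=a\big(m+(K-m)\theta^p\big)+(k-K+m)\big((1-\theta)^p-\nu\big). \tag{2.3}
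$$

Call a deterministic $k$-sparsifier *$(p,\nu)$-bounded* if $\|\mathcal T(b)-x\|_p^p\le\nu\|b-x\|_p^p$ for all $b$ and all $K$-sparse $x$.

**Theorem 5 (General Norms).** *Let $1\le p<\infty$ and $\nu>1$.*

*(a) $\mathcal S_{k,\theta}$ is $(p,\nu)$-bounded if and only if $G_0(\theta)\le0$ and $G_M(\theta)\le0$.*

*(b) A $(p,\nu)$-bounded sparsifier exists if and only if, for each $m\in[M]$, some $\theta_m\in[0,1]$ satisfies $G_m(\theta_m)\le0$. In that case (2.1) is such a sparsifier.*

With $\theta=0$, part (a) identifies the tight $\ell_p$ factor of hard thresholding itself as the least $\nu$ with $a\rho\le\nu-1$. For $p=1$ it is $1+\rho$. For $p=2$ the condition is $\rho\nu\le(\nu-1)^2$, which gives (1.1).

We can now make the comparison with [LB20] precise. An operator has relative concavity at most $g$ if $w=\mathcal T(b)$ always satisfies $\langle x-w,b-w\rangle\le g\|x-w\|_2^2$ for $K$-sparse $x$. For $d\ge k+K$, Liu and Barber show that the least possible $g$ is $r/(1+r)$. Since

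$$
\|x-w\|_2^2=\langle x-w,x-b\rangle+\langle x-w,b-w\rangle ,
$$

this gives $\nu_K\le(1-g)^{-2}=(1+r)^2$.

A finer analysis of their optimal shrinkage operators would not reach Theorem 1. On the input $\mathbf 1_{[k+K]}$, those operators shrink by $(1-r)/2$ [LB20, Lemma 5], which is less than $s$ when $r<1$. At $p=2$ and $\nu=c^2$, the function $G_K$ is strictly decreasing and vanishes at $s$. The computations in Appendices B.1 and B.3 therefore show that their factor exceeds $c^2$.

Unbiased sparsifiers admit no dimension-free bound. If $w$ is $k$-sparse with mean $\mathbf 1_{[d]}$, then $\mathbb E\|w\|_2^2\ge\mathbb E\|w\|_1^2/k\ge d^2/k$. Taking $x=0$ gives $\nu_K\ge d/k$.

## 3 Implications to Compressed Sensing

### 3.1 Iterative Thresholding

Let $y=Ax^*+e$, where $x^*$ is $K$-sparse. The restricted isometry constant $\delta_j$ is the least $\delta$ such that $\big|\|Av\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ for all $j$-sparse $v$. Since $\mathcal S_{k,s}(b)$ depends only on $\mathcal H_k(b)$, it fits the usual analysis of IHT without raising the order of this constant.

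**Proposition 6.** *Let $x^0$ be $k$-sparse and let $x^t=\mathcal S_{k,s}\big(x^{t-1}+A^\top(y-Ax^{t-1})\big)$. With $\delta=\delta_{2k+K}$ and $c$ as in Corollary 2,*

$$
\|x^t-x^*\|_2\le c\,\delta\,\|x^{t-1}-x^*\|_2+c\sqrt{1+\delta}\,\|e\|_2 .
$$

The iteration thus converges linearly up to the noise level when $\delta_{2k+K}<1/c$. For $k=2K$ it suffices that $\delta_{5K}<0.808$, where the same argument with (1.1) requires $\delta_{5K}<1/\sqrt2\approx0.707$. This illustrates the effect of the operator and is not a record among all recovery methods. For example, $\ell_1$ minimization succeeds when $\delta_{tK}<\sqrt{(t-1)/t}$ for some $t\ge4/3$ [CZ14].

### 3.2 Low-Rank Matrices

Consider real $d_1\times d_2$ matrices with $d=\min\{d_1,d_2\}$. In (1.2), replace sparsity by rank and the Euclidean norm by the Frobenius norm. As in [L+16, LB20], a vector operator $\mathcal T$ lifts to matrices through a singular value decomposition: $U\operatorname{diag}(b)V^\top$ is sent to $U\operatorname{diag}(\mathcal T(b))V^\top$. A general matrix operator may also change the singular vectors, but this freedom does not lower the optimum.

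**Theorem 7.** *The lift of a $k$-sparsifier $\mathcal T$ has factor at most $\nu_K(\mathcal T)$. Among all maps into matrices of rank at most $k$, the minimum factor is $\nu_{\rm det}$ for deterministic maps and $\nu_{\rm ran}$ for randomized maps.*

## 4 Thresholding with Unknown Sparsity

Hard thresholding satisfies (1.1) for all $K\le k$ at once, whereas the operators in Theorem 1 are tuned to $K$. The next result describes what is possible without that information.

**Theorem 8.**

*(a) For every $K\le k$,*

$$
\nu_K(\mathcal R_{k,2})\le\frac2{2-\sqrt\rho}\le1+\sqrt\rho<\nu_{\rm HT}.
$$

*(b) For every $K\le3k/4$, we have $\nu_K(\mathcal S_{k,1/2})\le1+\dfrac{4K}{3k}$.*

*(c) Let $\mathcal T$ be any deterministic or randomized $k$-sparsifier with $\nu_k(\mathcal T)\le C$, where $C\geq 1$. For every $K\le\min\{k,d-k\}$,*

$$
\nu_K(\mathcal T)\ge1+\frac{2}{17\,C^{3/2}}\sqrt{\frac Kk}.
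$$

The operator in (a) is as universal as $\mathcal H_k$: it needs only $k$, and it leaves the retained entries unchanged. Part (b) obtains a linear excess over a restricted range of $K$. Part (c) shows that some restriction of the range is necessary. The square root in (1.1) is thus the cost of having a bounded factor all the way up to $K=k$.

## 5 Conclusion and Open Problems

We have determined the least expansion of error that sparsification can guarantee, for vectors and matrices, with and without randomness. Shrinkage attains the deterministic optimum, and a random choice of support attains the randomized one.

Three questions remain open here. The first is the randomized optimum in $\ell_p$ for $p\ne2$. The second is whether Theorem 5 extends to Schatten norms. The third is the exact trade-off between $\nu_k$ and $\nu_K$, since Theorem 8(c) does not optimize the dependence on $C$.

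## A Technical Lemmas

In Lemmas 9–11 we fix $1\le p<\infty$ and $\nu>1$, and take $a$ and $G_m$ from (2.3).

**Lemma 9.** *The maximum of $\|w-x\|_p^p-\nu\|b-x\|_p^p$ over vectors $x$ supported in $S$ is*

$$
\Phi(w,b,S)=a\sum_{i\in S}|b_i-w_i|^p+\sum_{i\notin S}\big(|w_i|^p-\nu|b_i|^p\big).
$$

*Proof.* The objective is a sum over coordinates, and $x_i=0$ outside $S$. If $i\in S$ and $w_i\ne b_i$, substitute $b_i-x_i=t(w_i-b_i)$. The $i$th term becomes $|w_i-b_i|^p(|1+t|^p-\nu|t|^p)$, whose maximum is $a|w_i-b_i|^p$. If $i\in S$ and $w_i=b_i$, the maximum is $0$. ∎

Hence $\mathcal T$ is $(p,\nu)$-bounded exactly when $\Phi(\mathcal T(b),b,S)\le0$ for all $b$ and all $S$ of size $K$.

**Lemma 10.** *Suppose $|b|_{(k)}=1$, and put $y_j=|b|_{(k+j)}^p$ for $j\in[M]$. Let $\theta\in[0,1]$, $|S|=K$ and $m=|S\setminus\Omega|$. Then $0\le m\le M$ and $\Phi(\mathcal S_{k,\theta}(b),b,S)\le F_m(\theta,y)$, where*

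$$
F_m(\theta,y)=a(K-m)\theta^p+(k-K+m)\big((1-\theta)^p-\nu\big)+a\sum_{j=1}^m y_j-\nu\sum_{j=m+1}^My_j .
$$

*Proof.* Clearly $m\le K$ and $m\le d-k$. Each of the $K-m$ indices in $S\cap\Omega$ contributes $a\theta^p$.

Each of the $k-K+m$ indices in $\Omega\setminus S$ contributes $(t-\theta)^p-\nu t^p$ with $t=|b_i|\ge1$. This expression decreases in $t$, so it is at most $(1-\theta)^p-\nu$.

The indices outside $\Omega$ contribute

$$
(a+\nu)\sum_{i\in S\setminus\Omega}|b_i|^p-\nu\sum_{i\notin\Omega}|b_i|^p\le(a+\nu)\sum_{j=1}^my_j-\nu\sum_{j=1}^My_j .
$$

Adding the three parts proves the lemma. ∎

**Lemma 11.** *Let $m\in[K]$ and let $w\in\mathbb R^{k+m}$ be $k$-sparse. Suppose $\|w-x\|_p^p\le\nu\|\mathbf 1_{[k+m]}-x\|_p^p$ for all $K$-sparse $x\in\mathbb R^{k+m}$. Then $\min_{\theta\in[0,1]}G_m(\theta)\le0$.*

*Proof.* Choose a set $Z$ of $m$ indices on which $w$ vanishes, and let $I$ consist of the other $k$ indices. Let $S$ be the union of $Z$ and a uniformly random $(K-m)$-subset of $I$. By Lemma 9,

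$$
0\ge\mathbb E\,\Phi(w,\mathbf 1_{[k+m]},S)=am+\frac1k\sum_{i\in I}\Big[a(K-m)|1-w_i|^p+(k-K+m)\big(|w_i|^p-\nu\big)\Big].
$$

Let $\bar w_i$ be the point of $[0,1]$ nearest to $w_i$. Replacing $w_i$ by $\bar w_i$ increases neither $|w_i|$ nor $|1-w_i|$. So the right side is at least $\frac1k\sum_{i\in I}G_m(1-\bar w_i)$, and one of these terms is nonpositive. ∎

**Lemma 12.** *Let $\|b\|_0>k$, let $q$ and $\lambda$ be given by (2.2), and put $z_i=1-q_i$. Then*

$$
z_i>0\ \Rightarrow\ (\gamma-q_i)|b_i|\le\lambda,\qquad q_i>0\ \Rightarrow\ (\gamma-q_i)|b_i|\ge\lambda. \tag{A.1}
$$

*Moreover, let $\nu=1+\epsilon>1$. The bound $\mathbb E\|\mathcal R_{k,\gamma}(b)-x\|_2^2\le\nu\|b-x\|_2^2$ holds for all $x$ supported in $S$ provided that*

$$
\sum_{i\in S}z_i(\epsilon+z_i)b_i^2\le\epsilon\sum_{i\notin S}(\epsilon+z_i)b_i^2. \tag{A.2}
$$

*Proof.* If $b_i=0$, then (A.1) is trivial. Otherwise (2.2) gives $q_i\ge\gamma-\lambda/|b_i|$ when $q_i<1$, and $q_i\le\gamma-\lambda/|b_i|$ when $q_i>0$. This is (A.1).

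Coordinate $i$ of the output equals $b_i$ with probability $q_i$ and is $0$ otherwise. Therefore

$$
\mathbb E\|\mathcal R_{k,\gamma}(b)-x\|_2^2-\nu\|b-x\|_2^2=\sum_i\big[z_ix_i^2-(\epsilon+z_i)(b_i-x_i)^2\big].
$$

For $i\notin S$ the summand is $-(\epsilon+z_i)b_i^2$. For $i\in S$ it equals

$$
\frac{z_i(\epsilon+z_i)}{\epsilon}b_i^2-\epsilon\Big(x_i-\frac{\epsilon+z_i}\epsilon b_i\Big)^2 .
$$

The sum is thus nonpositive under (A.2). ∎

## B Proofs for Section 2

### B.1 Proof of Theorem 5

If $|b|_{(k)}=0$, both operators return $b$ and the required inequality holds. Both are positively homogeneous, so for the upper bounds we may assume $|b|_{(k)}=1$. We use the notation of Lemma 10.

**(a)** Since $0\le y_j\le1$, we have $F_m(\theta,y)\le G_m(\theta)$. The right side is affine in $m$. If it is nonpositive at $m=0$ and $m=M$, it is nonpositive in between, and Lemma 10 gives boundedness.

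Conversely, for $0\le m\le M$ take $b=\mathbf 1_{[k+m]}$, and let $S$ consist of the last $K$ indices of $[k+m]$. Then $\Phi(\mathcal S_{k,\theta}(b),b,S)=G_m(\theta)$, so boundedness forces $G_m(\theta)\le0$.

**(b)** For necessity, apply Lemma 11 to the first $k+m$ coordinates of $\mathcal T(\mathbf 1_{[k+m]})$.

For sufficiency, first note that $G_0(\theta_0)=(k-K)(1-\nu)\le0$. For $0\le j\le M$, let $f^j\in\mathbb R^M$ consist of $j$ ones followed by zeros. Put $y_0=1$, $y_{M+1}=0$ and $\pi_j=y_j-y_{j+1}$. These weights are nonnegative and sum to one, and

$$
y=\sum_{j=0}^M\pi_jf^j,\qquad\theta(b)=\sum_{j=0}^M\pi_j\theta_j\in[0,1].
$$

The second identity is (2.1) after summation by parts.

For $1\le m\le M$ and $\theta\in[0,1]$,

$$
F_m(\theta,f^j)-F_{m-1}(\theta,f^j)=\begin{cases}a(1-\theta^p)+(1-\theta)^p\ \ge0,&m\le j,\\ -a\theta^p+(1-\theta)^p-\nu\ <0,&m>j.\end{cases}
$$

So $F_m(\theta,f^j)$ is largest at $m=j$, where it equals $G_j(\theta)$. Each $F_m$ is jointly convex in $(\theta,y)$. Hence, for every $m\in\{0,\dots,M\}$,

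$$
F_m(\theta(b),y)\le\sum_{j=0}^M\pi_jF_m(\theta_j,f^j)\le\sum_{j=0}^M\pi_jG_j(\theta_j)\le0 .
$$

By Lemmas 9 and 10, $\mathcal D$ is $(p,\nu)$-bounded. ∎

### B.2 Proof of Theorem 1

**(a) Upper bound.** Take $\gamma=\nu=\nu_{\rm ran}$. Inputs that are $k$-sparse are returned unchanged, so assume $\|b\|_0>k$. Fix $S$ of size $K$, and put

$$
N=\{i:q_i>0\},\qquad n=|N|,\qquad h_i=\frac{\epsilon}{\epsilon+z_i}.
$$

Note that $k\le n\le d$ and $\gamma-q_i=\epsilon+z_i$. By (A.1),

$$
z_i(\epsilon+z_i)b_i^2\le\lambda^2(1-h_i)\quad\text{for all }i,\qquad
\epsilon(\epsilon+z_i)b_i^2\ge\lambda^2h_i\quad\text{for }i\in N .
$$

The right side of (A.2) minus its left side is therefore at least

$$
\lambda^2\Big(\sum_{i\in N\setminus S}h_i-\sum_{i\in S}(1-h_i)\Big)\ge\lambda^2\Big(\sum_{i\in N}h_i-K\Big).
$$

Since $\sum_{i\in N}(\epsilon+z_i)=\epsilon n+n-k$, the Cauchy–Schwarz inequality gives

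$$
\sum_{i\in N}h_i\ge\frac{\epsilon n^2}{\epsilon n+n-k}.
$$

The last fraction is at least $K$ exactly when $\epsilon n(n-K)\ge K(n-k)$. This is trivial for $n=k$, and it holds for $n>k$ by the definition of $\nu_{\rm ran}$. Lemma 12 now applies.

**(a) Lower bound.** Fix $k<n\le d$ and let $b=\mathbf 1_{[n]}$. Let $x=(n/K)\mathbf 1_S$, where $S$ is a uniformly random $K$-subset of $[n]$. Then $\mathbb Ex=b$, and for every $S$,

$$
\|b-x\|_2^2=\frac{n(n-K)}K=:V .
$$

Every fixed $k$-sparse vector $w$ satisfies

$$
\mathbb E_S\|w-x\|_2^2=\|w-b\|_2^2+V\ge n-k+V. \tag{B.1}
$$

Average this over $w=\mathcal T(b)$, drawn independently of $S$. Comparing with (1.2) gives $\nu_K(\mathcal T)\ge1+(n-k)/V$. Maximizing over $n$ gives $\nu_K(\mathcal T)\ge\nu_{\rm ran}$.

**(b)** Let $p=2$ and $\nu>1$, so that $a=\nu/\epsilon$. Fix $m\in[M]$, and write $u=K-m$ and $v=k-K+m$. Then $au+v=(u+\epsilon k)/\epsilon$. The quadratic $au\theta^2+v(1-\theta)^2$ is minimized at

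$$
\theta_m=\frac v{au+v}=\frac{\epsilon v}{u+\epsilon k}\in[0,1],
$$

where it equals $\nu uv/(u+\epsilon k)$. Consequently

$$
\min_{\theta\in[0,1]}G_m(\theta)=\nu\Big(\frac m\epsilon-\frac{\epsilon kv}{u+\epsilon k}\Big).
$$

This is nonpositive if and only if

$$
\epsilon^2-\rho_m\epsilon-\rho_m\frac{K-m}k\ge0. \tag{B.2}
$$

For $\epsilon>0$, (B.2) says that $\epsilon$ is at least the positive root of the left side. That root is the $m$th term in the definition of $\nu_{\rm det}$.

By Theorem 5(b), a factor $\nu>1$ is therefore achievable exactly when $\nu\ge\nu_{\rm det}$, and the stated operator achieves $\nu_{\rm det}$. Since $\nu_{\rm det}>1$ and achievability is preserved when $\nu$ increases, no $\nu\le1$ is achievable. ∎

### B.3 Proof of Corollary 2

**Ordering.** For $k<n\le d$,

$$
\frac Kn\cdot\frac{n-k}{n-K}<\frac Kk\cdot\frac{d-k}{d-K}\le\rho,
$$

so $\nu_{\rm ran}<1+\rho$. The term $m=M$ gives $\nu_{\rm det}\ge1+\rho$. Finally, $\rho_m\le\rho$ and $(K-m)/k<1$ give $\nu_{\rm det}<\nu_{\rm HT}$.

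**Randomized upper bound.** For $\nu=2/(1+s)$ we have $4\epsilon/\nu^2=r$. Hence

$$
\epsilon n(n-K)-K(n-k)=\epsilon\Big(n-\frac{K\nu}{2\epsilon}\Big)^2\ge0
$$

for all $n$, which gives $\nu_{\rm ran}\le\nu$.

**Deterministic upper bound.** Let $p=2$, and suppose that

$$
\theta^2\le1-r\qquad\text{and}\qquad ar\le\nu-(1-\theta)^2. \tag{B.3}
$$

Then, for $0\le m\le K$,

$$
G_m(\theta)\le a\big[m+(K-m)(1-r)-(k-K+m)r\big]=a(K-kr)=0 .
$$

So (B.3) implies $\nu_K(\mathcal S_{k,\theta})\le\nu$ by Theorem 5(a).

The number $c$ satisfies $c^2-c=1-s$. It lies in $(1,\varphi]$, where $\varphi=(1+\sqrt5)/2$. It follows that

$$
r=(1-s)(1+s)=c(c^2-1)(2-c).
$$

For $\theta=s$ and $\nu=c^2$, both $ar$ and $\nu-(1-\theta)^2$ equal $c^3(2-c)$. Thus both parts of (B.3) are equalities, and $G_m(s)=0$ for $0\le m\le K$.

Next, $c^2-1-r=(c+1)(c-1)^3=(c+1)r^3/\psi(c)^3$, where $\psi(c)=c(c+1)(2-c)$. The function $\psi$ is concave on $[1,\varphi]$ with endpoint values $2$ and $\varphi$, so $\psi\ge\varphi$ there. As $c+1\le\varphi^2$, we obtain $c^2-1-r\le r^3/\varphi\le0.62\,r^3$.

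**Sharpness.** Let $d\ge2k$. The choices $n=2k$ and $m=K$ give the two lower bounds. For $r=1$, the limits follow from the choices $n=k+1$ and $m=1$.

Now fix $r<1$. With $n=\lceil(1+s)k\rceil$, the term defining $\nu_{\rm ran}-1$ tends to $(1-s)/(1+s)$, which matches the upper bound.

For the deterministic limit, put $\epsilon=c^2-1$. The identities above give

$$
r=\epsilon s+\epsilon(c-1),\qquad 1-\epsilon(c-1)=cs.
$$

Hence $m=\lceil\epsilon sk\rceil$ belongs to $[K]$, with $(K-m)/k\to\epsilon(c-1)$ and $\rho_m\to\epsilon/c$. The limit of the quadratic in (B.2) vanishes at this $\epsilon$, because $\epsilon^2-\epsilon^2/c-\epsilon^2(c-1)/c=0$. Its positive root therefore tends to $c^2-1$, which again matches the upper bound. ∎

## C Proofs for Section 3

### C.1 Proof of Proposition 6

We use the standard argument for IHT [BD09, ZL20]. Let $b$ be the vector thresholded at step $t$, and let

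$$
\Gamma=\Omega\cup\operatorname{supp}(x^{t-1})\cup\operatorname{supp}(x^*).
$$

Then $|\Gamma|\le2k+K$ and $x^t=\mathcal S_{k,s}(\mathcal P_\Gamma b)$. Corollary 2 gives

$$
\|x^t-x^*\|_2\le c\|\mathcal P_\Gamma b-x^*\|_2\le c\big\|\mathcal P_\Gamma(I-A^\top A)(x^{t-1}-x^*)\big\|_2+c\|\mathcal P_\Gamma A^\top e\|_2 .
$$

The vector $x^{t-1}-x^*$ is supported in $\Gamma$. The column submatrix $A_\Gamma$ satisfies $\|I-A_\Gamma^\top A_\Gamma\|_{\rm op}\le\delta$ and $\|A_\Gamma\|_{\rm op}\le\sqrt{1+\delta}$. The claim follows. ∎

### C.2 Proof of Theorem 7

**Upper bound.** Assume $\nu=\nu_K(\mathcal T)$ is finite. It exceeds $1$ by Theorem 1. Let $B=U\operatorname{diag}(b)V^\top$, $w=\mathcal T(b)$ and $W=U\operatorname{diag}(w)V^\top$. Completing the square gives

$$
\mathbb E\|W-X\|_F^2-\nu\|B-X\|_F^2=C_0-\epsilon\big\|X-U\operatorname{diag}(\xi)V^\top\big\|_F^2,\qquad \xi=\frac{\nu b-\mathbb Ew}\epsilon,
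$$

where $C_0$ does not depend on $X$. By the Eckart–Young theorem, the maximum over matrices of rank at most $K$ is attained at $X=U\operatorname{diag}(x)V^\top$ with $x=\mathcal H_K(\xi)$. There the left side equals $\mathbb E\|w-x\|_2^2-\nu\|b-x\|_2^2\le0$.

**Randomized lower bound.** Place the vectors $b$ and $x$ of (B.1) on the diagonal. By the Eckart–Young theorem, every $W$ of rank at most $k$ satisfies $\|W-\operatorname{diag}(\mathbf 1_{[n]})\|_F^2\ge n-k$. The argument is otherwise unchanged.

**Deterministic lower bound.** Suppose a map has factor at most $\nu$, where $\nu>1$. Fix $m\in[M]$, and let $W$ be its output on $B=\operatorname{diag}(\mathbf 1_{[k+m]})$. The leading $(k+m)\times(k+m)$ block $W_0$ of $W$ has rank at most $k$. So there is an orthonormal basis $v_1,\dots,v_{k+m}$ of $\mathbb R^{k+m}$ with at least $m$ members in $\ker W_0$. The vector $w$ with entries $w_i=v_i^\top W_0v_i$ is then $k$-sparse.

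Given a $K$-sparse $x\in\mathbb R^{k+m}$, let $X$ be $\sum_ix_iv_iv_i^\top$ padded with zeros. Its rank is at most $K$. The matrices $v_iv_i^\top$ are orthonormal and sum to the identity, so

$$
\|w-x\|_2^2\le\|W-X\|_F^2\le\nu\|B-X\|_F^2=\nu\|\mathbf 1_{[k+m]}-x\|_2^2 .
$$

Lemma 11 now yields (B.2) for every $m\in[M]$. Hence $\nu\ge\nu_{\rm det}$. ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 8

**(a)** Let $\nu=2/(2-\sqrt\rho)$. Then $0<\epsilon\le\sqrt\rho\le1$ and $\epsilon^2=\rho\nu^2/4$. We may assume $\|b\|_0>k$. Since $\gamma=2$, we have $\gamma-q_i=1+z_i$.

For $z\in[0,1]$,

$$
\epsilon(1-z)\le\frac{\epsilon+z}{(1+z)^2}\le\frac{\nu^2}4 .
$$

The left inequality follows from $\epsilon+z\ge\epsilon(1+z)$ and $1/(1+z)\ge1-z$. The right one follows from $(1+\epsilon)(1+z)\ge1+\epsilon+z\ge2\sqrt{\epsilon+z}$. Combining these with (A.1) gives, for every $i$,

$$
z_i(\epsilon+z_i)b_i^2\le\frac{\lambda^2\nu^2}4z_i,\qquad
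\epsilon(\epsilon+z_i)b_i^2\ge\lambda^2\epsilon^2q_i=\frac{\lambda^2\nu^2}4\rho q_i .
$$

Fix $S$ of size $K$, and put $\mu=\sum_{i\in S}z_i$. Since $z_i\le1$ and $\sum_iz_i=d-k$, we have $\mu\le M$. Also $\sum_{i\notin S}q_i=k-K+\mu$. Therefore

$$
\rho\sum_{i\notin S}q_i-\sum_{i\in S}z_i=\rho(k-K+\mu)-\mu=(1-\rho)(M-\mu)\ge0 .
$$

This proves (A.2), and Lemma 12 applies. The inequality $1+\sqrt\rho<\nu_{\rm HT}$ is immediate from (1.1).

**(b)** Take $\theta=1/2$ and $\epsilon=4r/3$. Then $\theta^2\le1-r$, and

$$
ar=\tfrac34(1+\epsilon)\le\tfrac34+\epsilon=\nu-(1-\theta)^2.
$$

So (B.3) holds.

**(c)** Choose disjoint index sets $I$ and $J$ of sizes $k$ and $K$. Put

$$
\beta=1/C,\qquad b=\mathbf 1_I+\beta\mathbf 1_J,\qquad w=\mathcal T(b),\qquad D=\|w-\mathbf 1_I\|_2^2 .
$$

The hypothesis, applied to the $k$-sparse signal $\mathbf 1_I$, gives $\mathbb ED\le CK\beta^2=K\beta$.

If $w$ has $\ell$ nonzero entries in $J$, it vanishes on at least $\ell$ indices of $I$. Using $1+w_j^2\ge2w_j$ for each of those nonzero entries, we get

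$$
D\ge\ell+\sum_{j\in J}w_j^2\ge2\langle w,\mathbf 1_J\rangle .
$$

Expanding around $\mathbf 1_I$ also gives $\|w\|_2^2\ge k-2\sqrt{kD}$. Taking expectations and applying Jensen's inequality,

$$
2\,\mathbb E\langle w,\mathbf 1_J\rangle\le K\beta,\qquad\mathbb E\|w\|_2^2\ge k-2\sqrt{kK\beta}.
$$

Now take the $K$-sparse signal $x=(\beta+t)\mathbf 1_J$ with $t=4\sqrt{k/(K\beta)}$. Then $\|b-x\|_2^2=k+Kt^2=k(1+16C)$, while

$$
\begin{aligned}
\mathbb E\|w-x\|_2^2&\ge k-2\sqrt{kK\beta}-K\beta(\beta+t)+K(\beta+t)^2\\
&=\|b-x\|_2^2+K\beta t-2\sqrt{kK\beta}\\
&=\|b-x\|_2^2+2\sqrt{kK\beta}.
\end{aligned}
$$

Since $C\ge1$,

$$
\nu_K(\mathcal T)-1\ge\frac{2\sqrt{K/k}}{\sqrt C\,(1+16C)}\ge\frac2{17\,C^{3/2}}\sqrt{\frac Kk}.\qquad∎
$$
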